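\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\lo}{\underline{\pi}}
\newcommand{\hi}{\overline{\pi}}
\newcommand{\qed}{\hfill$\square$}

\title{Information Gain versus Computational Load: A Sharp Threshold for the Whittle Index of Positively Correlated Lazy Bandits in the Large-$K$ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An arm of a lazy restless bandit is a hidden two-state Markov chain. It returns a noisy ACK or NACK when played, and makes $K$ unobserved transitions when idle. We ask for which positively correlated arms the Whittle index can be computed to $N$ bits in polynomial time, on the invariant interval of beliefs. Call an arm \emph{separated} if an ACK after an arbitrarily long run of NACKs leaves a belief at least as favourable as a NACK after an arbitrarily long run of ACKs, and \emph{overlapping} otherwise.

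For $K=\infty$, the index of a separated arm can be computed in time polynomial in the input length, $N$ and $1/(1-\beta)$, where $\beta$ is the discount factor. For every fixed $K\geq 1$, finite or infinite, the problem is \#P-hard on \emph{every} nonempty open set of overlapping parameters, with $\beta$ counted as a parameter. Hence one explicit inequality, which compares the odds ratio of the feedback with the range of the beliefs, is the exact boundary of tractability for $K=\infty$, unless $\mathrm{FP}=\#\mathrm{P}$. The same statements hold for the value function.
\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}
A source that selects among relays usually learns about a link only from the ACK or NACK at the end of a session. It keeps a belief about each link and must turn these beliefs into a choice. The Whittle-index policy \cite{W} assigns a number to each link and uses the link with the largest number. Its appeal is that a problem with many links is replaced by single-link problems, each with only two hidden states. This paper determines when those small problems can be solved efficiently to high precision.

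\subsection{Lazy restless bandits}
Kaza, Meshram, Mehta and Merchant \cite{KMMM} model relay selection as a \emph{lazy restless bandit}, in which an unused link makes $K$ transitions between decisions. They pay particular attention to large $K$, where the belief about an unused link returns to its stationary value. They give index formulas in special cases where an ACK reveals the state, and an iterative numerical scheme otherwise. Their closing discussion suggests a trade-off: indices become harder to obtain as the feedback carries less information.

\subsection{The trade-off as a phase transition}
For positively correlated arms in the large-$K$ limit, we show that this trade-off is a sharp transition. Feedback need not reveal the state for the index to be easy. It is enough that the latest symbol outweigh all earlier ones. As soon as this fails, high-precision computation is \#P-hard, and it stays so when the parameters are confined to an arbitrarily small ball.

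For example, let a link change state with probability $p<1/2$, and let the feedback be wrong with probability $\varepsilon<1/2$. The link is on the easy side exactly when $\varepsilon(1-\varepsilon)\leq p$. Otherwise the problem is hard on every neighbourhood of it in the space of all arms.

\section{Literature Overview and Contributions}
Liu and Zhao \cite{LZ} found the index in closed form under perfect observation. Meshram, Manjunath and Gopalan \cite{MMG} studied arms whose state is never revealed, and \cite{KMMM} introduced the lazy model. Liu, Weber and Zhang \cite{LWZ} and Ni\~no-Mora \cite{NM} give efficient index computations for one-sided errors, under conditions that ensure indexability. Both use the fact that an ACK resets the belief. With two-sided errors there is no such reset, and $n$ plays generally lead to $2^n$ different beliefs.

The classical hardness results for partially observable Markov decision processes \cite{PT87} and restless bandits \cite{PT99} let the number of states grow. Emptiness of probabilistic automata is undecidable with seven states \cite{Rote}. Computing the total variation distance between product distributions is \#P-hard \cite{TV}; that is a two-hypothesis problem with a growing number of parameters. These results do not say which two-state arms are hard.

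Our dividing condition is familiar from filtering. It distinguishes the cases in which the support of Blackwell's measure \cite{Bl} is built from non-overlapping or overlapping pieces; see Han and Marcus \cite{HM}. Our algorithm counts preimages of break points, as in Sondik's finitely transient policies \cite{So}. The hardness proof borrows polynomial interpolation from Valiant \cite{Va}. Lemma~\ref{lem:rigid} is a matrix analogue of the gap principle for lacunary polynomials \cite{Le}. The use of reversed words in Lemma~\ref{lem:sites} parallels Salem's construction of reciprocal polynomials \cite{Sa}.

\subsection{Contributions}
All results concern positively correlated two-state arms with binary feedback, and beliefs in the invariant interval defined below.
\begin{enumerate}
\item For $K=\infty$ and separated arms, we compute $N$ bits of the index in time polynomial in the input length, $N$ and $1/(1-\beta)$ (Theorem~\ref{thm:easy}).
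\item For every fixed $K\in\{1,2,\dots,\infty\}$, we prove \#P-hardness on every nonempty open set of overlapping arms (Theorem~\ref{thm:hard}). No probability has to approach $0$ or $1$, the signal need not be vanishingly weak, and $\beta$ may be confined to any open interval.
\item For $K=\infty$, these results classify all open sets of parameters with $\beta$ bounded away from $1$ (Corollary~\ref{cor}).
\end{enumerate}
Section~\ref{sec:model} describes the model. Section~\ref{sec:easy} treats separated arms and Section~\ref{sec:hard} treats overlapping arms. Section~\ref{sec:conc} concludes. Complete proofs are in the Appendix.

\section{Model Description and Preliminaries}\label{sec:model}
State $0$ is bad and state $1$ is good. The transition matrix is $P=[p_{i,j}]$, a play in state $i$ gives an ACK with probability $\rho_i$, and $\beta$ is the discount factor. By an \emph{arm} we mean a point
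\[
(p_{0,0},p_{1,0},\rho_0,\rho_1,\beta)\in(0,1)^5\quad\text{with}\quad \lambda:=p_{0,0}-p_{1,0}>0,\quad \rho_0<\rho_1 .
\]
The belief $\pi$ is the probability of state $0$, and $q=p_{1,0}/(1-\lambda)$ is its stationary value. We take the rewards to be $R_0=0$ and $R_1=1$. Other rewards $R_0<R_1$ change the index affinely.

A vector $u=(u_0,u_1)^T\geq0$ has mass $|u|=u_0+u_1$ and belief $u_0/|u|$. Put
\[
M_A=\beta P^T\mathrm{diag}(\rho_0,\rho_1),\qquad M_B=\beta P^T\mathrm{diag}(1-\rho_0,1-\rho_1),\qquad M_I=\beta(P^T)^K .
\]
These matrices induce the belief updates $\gamma_1$ (ACK), $\gamma_0$ (NACK) and $\gamma_2$ (idle) of \cite{KMMM}. The case $K=\infty$ means $\gamma_2\equiv q$. The case $K=1$ is the usual hidden Markov arm whose transitions do not depend on the action.

Extend functions of the belief to homogeneous functions of degree one in $u$. With subsidy $\eta$ for not playing, the dynamic program of \cite{KMMM} is
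\begin{equation}\label{eq:dp}
V_S(u)=u_1+V(M_Au)+V(M_Bu),\qquad V_{NS}(u)=\eta|u|+V(M_Iu),\qquad V=\max\{V_S,V_{NS}\}.
\end{equation}
The Whittle index is $W(\pi)=\inf\{\eta: V_S(\pi,\eta)=V_{NS}(\pi,\eta)\}$. We use this formula for every $K$, so no indexability assumption is needed.

Let $\lo$ and $\hi$ be the fixed points of $\gamma_1$ and $\gamma_0$ in $[0,1]$. Then $\lo<q<\hi$, and all three updates preserve the \emph{invariant interval} $[\lo,\hi]$.

\begin{definition}
An arm is \emph{separated} if $\gamma_1(\hi)\leq\gamma_0(\lo)$, or equivalently
\begin{equation}\label{eq:sep}
\frac{\rho_1(1-\rho_0)}{\rho_0(1-\rho_1)}\ \geq\ \frac{\hi\,(1-\lo)}{\lo\,(1-\hi)} .
\end{equation}
Otherwise it is \emph{overlapping}.
\end{definition}
In the example of Section I, \eqref{eq:sep} reads $\hi\leq1-\varepsilon$. This is $\gamma_0(1-\varepsilon)\leq1-\varepsilon$, which simplifies to $\varepsilon(1-\varepsilon)\leq p$.

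\begin{definition}
Fix $K$ and a set $\Omega$ of arms. The \emph{index problem on $\Omega$} takes a rational arm in $\Omega$, a rational $\pi\in[\lo,\hi]$ and an integer $N$ in unary. It asks for $W(\pi)$ within $2^{-N}$. The \emph{value problem} also takes a rational $\eta$, and asks for $V(\pi,\eta)$ within $2^{-N}$.
\end{definition}
Hardness is under deterministic polynomial-time Turing reductions.

A feedback history is a word $w=z_1\cdots z_n$ in the letters $A$ (ACK) and $B$ (NACK), with the most recent letter on the left. We write $M_w=M_{z_1}\cdots M_{z_n}$. The reversed word is $\tilde w$, and $|w|_A$, $|w|_B$ count letters. Throughout, $C$ denotes constants that may depend on $\Omega$ and $K$ but not on the input.

\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item The matrices $M_A$ and $M_B$ are simultaneously conjugate to
\[
\sigma_A\begin{pmatrix}a&0\\0&1\end{pmatrix},\qquad \sigma_B\begin{pmatrix}b&c\\c&1\end{pmatrix},\qquad 0<a<1,\quad b>c^2,\quad c,\sigma_A,\sigma_B>0 .
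\]
Write $\xi=(a,b,c)$ and $\sigma=(\sigma_A,\sigma_B)$. Every nearby value of $(\xi,\sigma)$ comes from a nearby arm, whose parameters are smooth algebraic functions of $(\xi,\sigma)$.
\item In the corresponding projective coordinate $x$, the updates are $f_A(x)=ax$ and $f_B(x)=(bx+c)/(cx+1)$. The invariant interval is $[0,\bar x]$, where $f_B(\bar x)=\bar x$. The arm is overlapping exactly when $c<a\bar x$.
\item Let $f_w=f_{z_1}\circ\dots\circ f_{z_n}$. There is $\kappa<1$ such that, on $[0,b/c]$ and locally uniformly in $\xi$,
\begin{equation}\label{eq:contr}
C^{-|w|}\leq f_w'\leq C\kappa^{|w|},\qquad |f_w''|\leq Cf_w' .
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Section A of the Appendix.

\section{Whittle Index Computation for Separated Arms}\label{sec:easy}
For $K=\infty$ the single-armed problem reduces to optimal stopping. Given a charge $\theta$ per play, let
\[
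U=\max\{0,U_S\},\qquad U_S(u)=u_1-\theta|u|+U(M_Au)+U(M_Bu).
\]
As a function of $\theta$, $U_S(\pi,\theta)$ is a supremum of affine functions with slopes in $[-1/(1-\beta),-1]$. It therefore has a unique zero $G(\pi)$, which lies in $[0,1]$.

\begin{lemma}\label{lem:stop}
For $K=\infty$ every arm is indexable, and $W(\pi)=G(\pi)-\beta U(q,G(\pi))$.
\end{lemma}
\begin{IEEEproof}
The map $\theta\mapsto\eta=\theta-\beta U(q,\theta)$ is an increasing bijection of $\mathbb R$, with slopes in $[1,1/(1-\beta)]$. Substitution shows that $V=\theta/(1-\beta)+U$ solves \eqref{eq:dp} for this $\eta$, with $V_S-V_{NS}=U_S$. Thus $V_S-V_{NS}$ decreases strictly in $\eta$ and vanishes at $\theta=G(\pi)$.
\end{IEEEproof}

\begin{theorem}\label{thm:easy}
Let $K=\infty$. On separated arms, the index and value problems can be solved in time polynomial in the input length, $N$ and $1/(1-\beta)$.
\end{theorem}
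\begin{IEEEproof}
Fix a rational $\theta$ and run value iteration for $U$ on $[\lo,\hi]$, starting from $U_0=0$. Each iterate $U_n$ is convex and piecewise linear.

A break point of $U_n(M_Au)+U_n(M_Bu)$ in $(\lo,\hi)$ is a preimage of a break point of $U_n$ under $\gamma_1$ or $\gamma_0$. These maps are injective, and their images of $(\lo,\hi)$ are disjoint because the arm is separated. So each break point has at most one preimage. Taking the maximum with $0$ adds at most two break points. Hence $U_n$ has at most $2n+1$ pieces.

Each piece is the value of an $n$-session policy. Its coefficients are integer polynomials of degree $O(n)$ in the data, with values at most $(1+|\theta|)/(1-\beta)$ in modulus. They therefore have polynomial bit length, and $U_n$ can be computed exactly in polynomial time. The error of $U_n$ is at most $\beta^n(1+|\theta|)/(1-\beta)$.

By the slope bounds above, bisection now finds $G(\pi)$, or the $\theta$ belonging to a given $\eta$, to any polynomial number of bits. Lemma~\ref{lem:stop} and its proof give $W$ and $V$.
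\end{IEEEproof}

\section{Hardness for Overlapping Arms}\label{sec:hard}
Fix $K\in\{1,2,\dots,\infty\}$ and a nonempty open set $\Omega$ of overlapping arms. The reduction has only five numbers at its disposal, and may move them only slightly. We first find an arm in $\Omega$ at which many histories induce exactly the same belief update. A graph is then encoded in the direction of a small perturbation of that arm.

\subsection{Histories with the same update}
\begin{lemma}\label{lem:sites}
The set $\Omega$ contains an arm $(\xi^\circ,\sigma^\circ)$, with $\xi^\circ$ algebraic and $\sigma^\circ$ rational, for which there are words $w_1,w_2$ with the following properties.
\begin{enumerate}
\item $f_{w_1}=f_{\tilde w_1}$ and $f_{w_2}=f_{\tilde w_2}$ at $\xi^\circ$.
\item Let $\nabla$ be the gradient at $\xi^\circ$ in a suitable pair of the coordinates $a,b,c$. For all $x,x'\geq0$, the vectors $\nabla(f_{w_1}-f_{\tilde w_1})(x)$ and $\nabla(f_{w_2}-f_{\tilde w_2})(x')$ are linearly independent.
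\end{enumerate}
\end{lemma}
\textit{Sketch of proof:} Each endpoint of the overlap is produced by two infinite histories. Monotonicity shows that the two resulting equations are independent. In the normal form, reversal is transposition, so $f_w=f_{\tilde w}$ is a single equation in $\xi$. Two such equations approximate the two endpoint equations. See Section B of the Appendix.

Fix this arm, and write $s\equiv t$ if $f_s=f_t$ at $\xi^\circ$. There may be many other identities at $\xi^\circ$. The next lemma shows that, among histories with few NACKs, none of them reaches across an isolated NACK.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item Let the word $p$ contain $B$. Only finitely many products $A^ip'A^{i'}$, with $i,i'\in\mathbb Z$ and $p'$ a word beginning and ending with $B$, induce the map $f_p$ at $\xi^\circ$. We call them the \emph{variants} of $p$.
\item For every finite set $\mathcal P$ of words there is $C_0$ with the following property. Let $t=p_0A^{l_1}p_1\cdots A^{l_m}p_m$, where $p_i\in\mathcal P$, $1\leq m\leq\Lambda$ and all $l_i\geq C_0\Lambda^2$. Write $t=t_0Bt_1B\cdots Bt_k$ by cutting at those $p_i$ with $0<i<m$ that equal $B$. If
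\begin{equation}\label{eq:box}
s\equiv t,\qquad |s|_B\leq\Lambda,\qquad \big||s|_A-|t|_A\big|\leq\Lambda,
\end{equation}
then $s$ has a unique factorization $s_0Bs_1B\cdots Bs_k$ with $s_i\equiv t_i$ for all $i$.
\end{enumerate}
\end{lemma}
\textit{Sketch of proof:} Matching prefixes of $s$ and $t$ differ by a matrix of small height. A long common run of $A$'s forces that matrix to be diagonal. A single $B$ contracts less than any word with two $B$'s, so it cannot be replaced. See Section C of the Appendix.

\subsection{Counting histories with the index}
Let $e=(\hi,1-\hi)^T$, so that $M_Be=\nu e$ with $0<\nu<1$. Write the other eigenvalue of $M_B$ as $\nu\tau$, where $0<\tau<1$. Let $\alpha$ be the positive linear form with $\alpha(M_Bu)=\nu\alpha(u)$ and $\alpha(e)=1$. The form $d(u)=\hi|u|-u_0$ satisfies $d(M_Bu)=\nu\tau d(u)$. The ratio $y(u)=d(u)/\alpha(u)$ is a decreasing function of the belief, and vanishes at $\hi$. Define, summing over all finite words,
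\[
H(u,\zeta)=\sum_s\alpha(M_su)\,\big(\zeta-y(M_su)\big)^+,\qquad
H_*(\zeta)=(1-\nu)H(M_Ie,\zeta)-H(M_Ae,\zeta).
\]
In the next two lemmas, an \emph{oracle} solves the index problem on $\Omega$, or solves the value problem on $\Omega$, or decides whether $V_S\geq V_{NS}$ for rational inputs from $\Omega$. Any one of the three suffices.

\begin{lemma}\label{lem:H}
There are a neighbourhood of $(\xi^\circ,\sigma^\circ)$ and $y_0>0$ such that, for arms in that neighbourhood and $\zeta\leq y_0$, $N$ bits of $H_*(\zeta)$ can be computed in polynomial time with an oracle, from polynomially many bits of the arm and of $\zeta$.
\end{lemma}
\textit{Sketch of proof:} For subsidies near $W(\hi)$, the arm is rested only after a long run of NACKs. The leading correction to the index caused by these rare events is $H_*$. An exact scaling law for $H_*$ lets us make the remaining error as small as we wish. See Section D of the Appendix.

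Let $x^\circ$ be the $x$-coordinate of $\gamma_2(\hi)$ at the arm $(\xi^\circ,\sigma^\circ)$. It is held constant when $\nabla$ is applied.

\begin{lemma}\label{lem:count}
There is $j_0\geq1$ for which the following can be done in polynomial time with an oracle. The input is a word $t$ beginning with $B^{j_0}$, a vector $\dot\xi\in\mathbb Q^2$ and a rational closed interval $I$. The output is, for every $(i,j)$, the number of words $s$ with
\[
s\equiv t,\qquad |s|_A=i,\qquad |s|_B=j,\qquad \dot\xi\cdot\nabla f_s(x^\circ)\in I .
\]
\end{lemma}
\textit{Sketch of proof:} Second differences of $H_*$ weigh the histories that end in a short window. Perturbing $\xi^\circ$ spreads equivalent words according to their gradients. Varying $\sigma$ separates the letter counts by interpolation. See Section E of the Appendix.

\subsection{The threshold}
\begin{theorem}\label{thm:hard}
Fix $K\in\{1,2,\dots,\infty\}$ and a nonempty open set $\Omega\subset(0,1)^5$ of overlapping arms. The index problem and the value problem on $\Omega$ are \#P-hard. So is deciding whether $V_S(\pi,\eta)\geq V_{NS}(\pi,\eta)$.
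\end{theorem}
\textit{Sketch of proof:} Take a periodic history with one copy of $w_1w_2$ in each period. By Lemma~\ref{lem:rigid}, its equivalents with few NACKs arise by choosing a variant in each period. The gradient of such a word is a positional expansion with two-dimensional digits. Fixing a suitable projection of it forces the digits to describe an independent set of a given graph. See Section F of the Appendix.

\begin{corollary}\label{cor}
Let $K=\infty$, and let $\Omega$ be an open set of arms on which $\beta$ is bounded away from $1$. Unless $\mathrm{FP}=\#\mathrm{P}$, the index problem on $\Omega$ is solvable in polynomial time if and only if every arm in $\Omega$ satisfies \eqref{eq:sep}. The same holds for the value problem.
\end{corollary}
\begin{IEEEproof}
The overlapping arms form an open set. Apply Theorems~\ref{thm:easy} and~\ref{thm:hard}.
\end{IEEEproof}

\begin{remark}
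The threshold concerns the dependence on the tolerance $h=2^{-N}$. On separated arms with $K=\infty$, the cost is polynomial in $\log(1/h)$. Theorem~\ref{thm:hard} does not exclude a cost polynomial in $1/h$, as in grid methods. It is a worst-case statement about each open set, and says nothing about one fixed arm.
\end{remark}

\section{Conclusion}\label{sec:conc}
For positively correlated lazy arms in the large-$K$ limit, inequality \eqref{eq:sep} says exactly how informative the feedback must be for high-precision index computation to be efficient, unless $\mathrm{FP}=\#\mathrm{P}$. The hardness half holds for every $K\geq1$. We have not proved tractability for finite $K$, where the idle update can create further overlaps. The boundary in that case, and for negatively correlated arms, remains open.

\appendix
We use three published facts.
\begin{enumerate}
\item Counting the independent sets of a graph, equivalently the solutions of a monotone 2-CNF formula, is \#P-hard \cite{Va}.
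\item A M\"obius map that sends a closed interval into its interior is a strict contraction of the Hilbert metric of that interval \cite{Bi}.
\item The normalized absolute values of a nonzero element of a number field have product $1$. In particular, a nonzero algebraic number of degree $D$ and absolute logarithmic height $h$ has modulus at least $e^{-Dh}$ (Liouville's inequality) \cite[Ch.~1]{BG}.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:normal}}
In terms of the odds $o=\pi/(1-\pi)$, the two updates are
\[
o\mapsto\frac{p_{0,0}\mathcal Lo+p_{1,0}}{p_{0,1}\mathcal Lo+p_{1,1}},
\]
with $\mathcal L=\rho_0/\rho_1<1$ for ACK and $\mathcal L=(1-\rho_0)/(1-\rho_1)>1$ for NACK. This also gives the equivalence in \eqref{eq:sep}. The attracting fixed point is positive and increases with $\mathcal L$. The repelling one is $-r$, where $\mathcal L=(p_{1,0}/r+p_{1,1})/(p_{0,1}r+p_{0,0})$, so $r>0$ decreases with $\mathcal L$.

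Consider the closed arc of the projective line that runs upward from the attracting ACK point, through $\infty$, to the repelling ACK point. It contains the attracting NACK point in its interior and misses the repelling one. So the NACK map sends it into its interior. In an eigenbasis of $M_A$ for which this arc is $[0,\infty]$, the matrix $M_B$ is therefore positive. A diagonal conjugation makes it symmetric. This gives the normal form and part 2.

Conversely, let $(M_A',M_B')$ be close to $(M_A,M_B)$, and put $S=M_A'+M_B'$. The matrix $S^{-1}M_A'$ is close to $\mathrm{diag}(\rho_0,\rho_1)$, so a conjugation close to the identity diagonalizes it. The matrix $S$ is still positive. A further diagonal conjugation, given by its left Perron vector, makes both column sums equal to its Perron root $\beta'$. Then $S=\beta'P'^T$, and we have recovered an arm. Each step is smooth and algebraic.

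For small $\epsilon>0$, both $f_A$ and $f_B$ send $[-\epsilon,b/c+1]$ into its interior. Fact 2 gives the upper bound on $f_w'$, and the chain rule gives the lower bound. Let $[m_{ij}]$ be the matrix of $w$ in the normal form. Both generators are symmetric, so the matrix of $\tilde w$ is its transpose. For $x\geq0$ we get $|f_w''|/f_w'\leq2m_{21}/m_{22}=2f_{\tilde w}(0)\leq2\bar x$. \qed

\subsection{Proof of Lemma~\ref{lem:sites}}
Start at an arm in $\Omega$ with rational $\xi$ and $\sigma$. For an infinite word $\omega=z_1z_2\cdots$, let $x_\omega=\lim_n f_{z_1\cdots z_n}(0)$. Since $c<a\bar x$, the images of $[0,\bar x]$ under $f_A$ and $f_B$ cover it. So every point of $[0,\bar x]$ is some $x_\omega$.

The points $f_A^{-1}(c)$ and $f_B^{-1}(a\bar x)$ lie in $(0,\bar x)$. Write them as $x_\omega$ and $x_{\omega'}$. The functions
\[
\phi_1=x_{A\omega}-x_{BA^\infty},\qquad \phi_2=x_{B\omega'}-x_{AB^\infty}
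\]
of the parameters vanish at $\xi$. We claim that their differentials are independent.

First allow arbitrary M\"obius deformations $f_z+\epsilon f_z'X_z+O(\epsilon^2)$, where $X_A,X_B$ are polynomials of degree at most two. For any infinite word, the derivative in $\epsilon$ is
\begin{equation}\label{eq:der}
\dot x_{z_1z_2\cdots}=\sum_{k\geq1}f'_{z_1\cdots z_k}(x_k)\,X_{z_k}(x_k),\qquad x_k=x_{z_{k+1}z_{k+2}\cdots}.
\end{equation}
The series converges uniformly by \eqref{eq:contr}. For $BA^\infty$ all $x_k$ equal $0$, and for $AB^\infty$ they all equal $\bar x$. Suppose that $X_A$ and $X_B$ are positive on $(0,\bar x)$. Then $\dot\phi_1>0$ if both vanish at $0$, and $\dot\phi_2>0$ if both vanish at $\bar x$. In particular, $X_A=X_B=x(\bar x-x)$ gives $(\dot\phi_1,\dot\phi_2)$ the signs $(+,+)$.

Next, let $Z(x)=x+\epsilon_0$ and $Q_z=Z(f_z)/f_z'-Z$. The deformation $X_z=Q_z$ conjugates both maps by the flow of $Z$, so it gives $\dot\phi_1=\dot\phi_2=0$. We have
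\[
Q_A=\epsilon_0(1/a-1),\qquad Q_B=\frac{bcx^2+2c^2x+c}{b-c^2}+\epsilon_0(1/f_B'-1).
\]
For small $\epsilon_0>0$, both have nonnegative coefficients and a positive constant term. Put $Q_z^+=Q_z(\bar x)x^2/\bar x^2$ and $Q_z^-=Q_z-Q_z^+$. Both are positive on $(0,\bar x)$, because $Q_z/x^2$ is strictly decreasing. The first vanishes at $0$ and the second at $\bar x$. Hence $\dot\phi_1(Q^+)>0$ and $\dot\phi_2(Q^+)=-\dot\phi_2(Q^-)<0$.

The sign patterns $(+,+)$ and $(+,-)$ prove independence. Every deformation is smoothly conjugate to one in normal form, and conjugation does not affect $\dot\phi_i$. So the differentials in $(a,b,c)$ are independent. Choose two coordinates with nonzero Jacobian and freeze the third.

For a finite word $w$ with normal-form matrix $[m_{ij}]$, put $F_w=f_w(0)-f_{\tilde w}(0)=(m_{12}-m_{21})/m_{22}$. Direct calculation gives
\begin{equation}\label{eq:rev}
f_w(x)-f_{\tilde w}(x)=F_w\cdot\frac{m_{22}\big(m_{11}x^2+(m_{12}+m_{21})x+m_{22}\big)}{(m_{21}x+m_{22})(m_{12}x+m_{22})}.
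\end{equation}
The fraction is positive for $x\geq0$.

Let $w_1$ consist of the first $n$ letters of $A\omega$, followed by the first $n$ letters of $BA^\infty$ in reverse order. Form $w_2$ in the same way from $B\omega'$ and $AB^\infty$. By \eqref{eq:contr} and the finite version of \eqref{eq:der}, $F_{w_i}\to\phi_i$ in $C^1$ near $\xi$ as $n\to\infty$. By the inverse function theorem, for large $n$ the pair $(F_{w_1},F_{w_2})$ has a nondegenerate zero $\xi^\circ$ in the two chosen coordinates, arbitrarily close to $\xi$. A nondegenerate zero of rational functions over $\mathbb Q$ is algebraic. Both assertions follow from \eqref{eq:rev}. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}
Let $\chi(w)=f_w(\infty)/f_w(0)$. It is unchanged when the matrix of $w$ is multiplied on either side by a positive diagonal matrix. It is infinite if $w$ has no $B$, and equals $\chi(B)$ if $w$ has one. If $w$ has two or more, write $w=A^jBw'$. Then $f_{w'}([0,\infty])\subset(0,\infty)$, so $1<\chi(w)<\chi(B)$.

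\subsubsection{Part 1}
A variant has $\chi(p')=\chi(p)>1$. Since $p'$ begins and ends with $B$, the interval $f_{p'}([0,\infty])$ lies above $c$ and has length at most $C\kappa^{|p'|}$. This bounds $|p'|$. Given $p'$, evaluation at $0$ determines $i$, and then $i'$ is determined.

\subsubsection{Part 2}
In this part, let $M_w$ denote the normal-form matrix scaled to determinant $1$. Its entries lie in a fixed real number field, and $s\equiv t$ means $M_s=M_t$.

For a place $v$ of this field, let $\|\cdot\|_v$ be the largest absolute value of an entry, and put $a_v=\|M_A\|_v\geq1$. Outside a fixed finite set $\mathcal V$ of places, which includes the archimedean ones, all $M_w^{\pm1}$ are integral. For $v\in\mathcal V$, since $M_A$ is diagonal,
\begin{equation}\label{eq:up}
\|M_w^{\pm1}\|_v\leq C^{|w|_B}a_v^{|w|_A}.
\end{equation}
We also have
\begin{equation}\label{eq:low}
\|M_t\|_v\geq C^{-\Lambda}a_v^{|t|_A}.
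\end{equation}
If $a_v=1$, this follows from $\det M_t=1$. Otherwise let $\vartheta$ be the diagonal entry of $M_A$ with $|\vartheta|_v=a_v$, in position $(j,j)$ say. The $(j,j)$ entry of $\vartheta^{-\sum l_i}M_t$ equals $\prod_i(M_{p_i})_{jj}$, up to an error of $v$-absolute value at most $C^ma_v^{-2\min l_i}$. The factors are positive real numbers from a fixed finite set, so the product has $v$-absolute value at least $C^{-m}$. For large $C_0$ it dominates the error, which proves \eqref{eq:low}.

\emph{Matching prefixes.} Let $s=s's''$ and $t=t't''$ with $|s'|_A=|t'|_A=n$, and put $\Gamma=M_{t'}^{-1}M_{s'}$. Fix $v\in\mathcal V$. Take a column of $M_t$ that contains a $v$-largest entry, and divide it by that entry. Complete it by a signed coordinate vector to a matrix $E$ with $\det E=1$ and $\|E\|_v=1$.

The first column of $M_{t'}^{-1}E$ is a column of $M_{t''}$ divided by that entry. By \eqref{eq:up} and \eqref{eq:low}, its norm is at most $C^\Lambda a_v^{-n}$. The second column has norm at most $C^\Lambda a_v^n$. By \eqref{eq:box}, the same two bounds hold for $M_{s'}^{-1}E$. In
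\[
\Gamma=(M_{t'}^{-1}E)(M_{s'}^{-1}E)^{-1},
\]
the adjugate formula pairs each first-column entry with a second-column entry. Hence $\|\Gamma\|_v\leq C^\Lambda$ for all $v\in\mathcal V$. By the product formula, every nonzero entry of $\Gamma$ has real modulus between $C^{-\Lambda}$ and $C^\Lambda$, for a larger $C$.

\emph{Long runs.} Number the $A$'s of each word from the left. At least $l_i-\Lambda$ of the numbers in the run $A^{l_i}$ of $t$ also occur in $s$, where they fall into at most $\Lambda+1$ runs. So some $l\geq(l_i-\Lambda)/(\Lambda+1)$ of them are adjacent in both words.

Cut both words just before these letters. The bounds on nonzero entries apply both to $\Gamma$ and to $M_A^{-l}\Gamma M_A^l$. Their off-diagonal entries differ by the factors $a^{\pm l}$. For large $C_0$ we have $a^{-l}>C^{2\Lambda}$, so these entries vanish. Thus $\Gamma$ is diagonal, and its diagonal is positive because $M_{s'}=M_{t'}\Gamma$.

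\emph{Isolated NACKs.} Let $p_i=B$ with $0<i<m$. Let $\Gamma$ and $\Gamma'$ be the diagonal matrices at the cuts before and after it. Between these cuts, $t$ reads $A^jBA^{j'}$, and $s$ reads a word $w$ with $M_w=\Gamma^{-1}M_A^jM_BM_A^{j'}\Gamma'$. Then $\chi(w)=\chi(B)$, so $w=A^hBA^{h'}$. Evaluation at $0$ gives $\Gamma=M_A^{j-h}$. Therefore $M_{s'}M_A^h=M_{t'}M_A^j$; that is, the prefixes of $s$ and $t$ before this $B$ are equivalent.

Doing this at every isolated $B$ gives the factorization. It is unique because no nonempty word induces the identity, so distinct prefixes of $s$ are inequivalent. \qed

\subsection{Proof of Lemma~\ref{lem:H}}
All constants are uniform on a small compact neighbourhood of $(\xi^\circ,\sigma^\circ)$ in $\Omega$. Let $r>0$ satisfy $\nu=\tau^r$. We work on the cone $y(u)\geq0$, which $M_A$, $M_B$ and $M_I$ preserve.

Let $V^1$ be the value of always playing. It is affine in $\pi$, with slope $-1/(1-\beta\lambda)$. So $\eta_0(\pi)=V^1(\pi)-\beta V^1(\gamma_2(\pi))$ is affine and strictly decreasing. By \eqref{eq:dp}, $J=V-V^1$ solves
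\begin{equation}\label{eq:J}
J(u)=\max\{J(M_Au)+J(M_Bu),\ \ell(u)+J(M_Iu)\},
\end{equation}
where $\ell(u)=(\eta-\eta_0(u_0/|u|))|u|$.

If $\eta\leq\eta_0(\hi)$, then $J=0$, and playing is strictly optimal wherever $y>0$. For slightly larger $\eta$, multiply $J$ and $\ell$ by an explicit positive factor so that
\[
\ell(u)=\frac{\zeta\alpha(u)}{1-\nu}-\frac{d(u)}{1-\nu\tau}=\sum_{j\geq0}g(M_B^ju),\qquad g=\zeta\alpha-d .
\]
Here $\zeta>0$ is an explicit increasing fractional-linear function of $\eta$, which vanishes at $\eta_0(\hi)$.

\subsubsection{The value function}
We have $0\leq J(u)\leq C\zeta|u|$. If idling is optimal at $u$, then $\ell(u)\geq-C\zeta|u|$, and so $y(u)\leq C\zeta$.

Choose $y_0>0$ below half of both $y(M_Ae)$ and $y(M_Ie)$, throughout the neighbourhood. The cone $\mathcal F=\{u\geq0:y(u)\geq y_0\}$ contains every $M_Au$ and $M_Iu$. Write $\|J\|=\sup_{\mathcal F}|J(u)|/|u|$. Unrolling \eqref{eq:J} along a run of NACKs gives
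\begin{equation}\label{eq:unroll}
J(u)=\max_{0\leq j\leq\infty}\Big\{\sum_{i<j}J(M_AM_B^iu)+\ell(M_B^ju)+J(M_IM_B^ju)\Big\}.
\end{equation}
The sign of $g(M_B^ju)$ changes at most once, from negative to positive. Hence
\[
J_0(u):=\max_j\ell(M_B^ju)=\sum_{j\geq0}g(M_B^ju)^+ .
\]

Let $u\in\mathcal F$. The maximizers in \eqref{eq:unroll} and in $J_0$ both satisfy $\tau^j\leq C\zeta$, and therefore $|M_B^ju|\leq C\zeta^r|u|$. It follows that $\|J_0\|\leq C\zeta^{1+r}$ and
\[
\Big|J(u)-J_0(u)-\sum_{i\geq0}J(M_AM_B^iu)\Big|\leq C\zeta^r\|J\|\,|u| .
\]
The function $H(u,\zeta)=\sum_sg(M_su)^+$ satisfies the same relation with no error. Since $\sum_i|M_AM_B^iu|\leq\beta|u|$, for small $\zeta$ we obtain
\begin{equation}\label{eq:JH}
\|H\|,\ \|J\|\leq C\zeta^{1+r},\qquad \|J-H\|\leq C\zeta^{1+2r}.
\end{equation}

\subsubsection{The index}
Let $\delta(u)$ be the second entry of the maximum in \eqref{eq:J} minus the first. By \eqref{eq:unroll} and \eqref{eq:JH}, $J(u)=J_0(u)+O(\zeta^{1+r}|u|)$ on the whole cone $y\geq0$. Hence
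\begin{equation}\label{eq:delta}
\delta(u)=g(u)+\sum_{j\geq1}\min\{0,g(M_B^ju)\}+O(\zeta^{1+r}|u|).
\end{equation}
Take $u$ with $\alpha(u)=1$ and $y(u)=y>0$ small, and let $\zeta\leq2y$. Then $g(u)=\zeta-y$. The sum in \eqref{eq:delta} is nonpositive, and it vanishes for $\zeta\geq\tau y$. So $\delta(u)$ is negative at $\zeta=0$ and positive at $\zeta=2y$, and every zero in between has $\zeta=y+O(y^{1+r})$. The smallest zero corresponds to the Whittle index.

At any of these zeros, \eqref{eq:delta} applied to $M_Bu$ shows that idling is optimal there. The equation $\delta(u)=0$ then becomes
\[
\zeta-y=J(M_Au)+J(M_IM_Bu)-J(M_Iu).
\]
The function $H$ is nonnegative and convex in each argument. By \eqref{eq:JH}, its Lipschitz constant is $O(y^r)$ in $\zeta\leq2y$, and $O(y^{1+r})$ in the vector near $M_Ae$, $M_Ie$ and $\nu M_Ie$. Also $u=e+O(y)$. Replacing $J$ by $H$, $\zeta$ by $y$ and $u$ by $e$ on the right gives
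\begin{equation}\label{eq:exp}
y-\zeta=H_*(y)+O\big(y^{1+r+\min(r,1)}\big).
\end{equation}

\subsubsection{Scaling}
Let $u\in\mathcal F$ and $0<\zeta\leq y_0$. Only words beginning with $B$ contribute to $H(u,\tau\zeta)$. Removing that letter gives $H(u,\tau\zeta)=\tau^{1+r}H(u,\zeta)$. Thus
\[
H_*(\zeta)=\tau^{-n(1+r)}H_*(\tau^n\zeta).
\]
By \eqref{eq:exp}, the index at the belief with $y=\tau^n\zeta$ gives $H_*(\zeta)$ with error $O(\tau^{n\min(r,1)})$. We take $n=O(N)$.

An oracle for the sign of $V_S-V_{NS}$ locates a zero of $\delta(u)$ by bisection, and \eqref{eq:exp} applies to that zero. An oracle for $V$ gives $H$ directly, by \eqref{eq:JH} and the same scaling. For $\zeta\leq0$ we have $H_*=0$.

Finally, $H_*$ is Lipschitz in $\zeta$ and in the arm, since the words of length $n$ contribute $O((n+1)\beta^n)$ to the Lipschitz constant. So we may round the arm and the query points to rationals before applying these formulas. \qed

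\subsection{Proof of Lemma~\ref{lem:count}}
Choose $j_0$ so that $f_B^{j_0}$ maps $[0,\bar x]$ into the region $y\leq y_0/2$. By \eqref{eq:contr}, every $s\equiv t$ has length at most $m_0=C|t|$. Put $\Delta_s(x)=\dot\xi\cdot\nabla f_s(x)$, and let $c_{ij}$ be the required counts.

Let $x(\xi,\sigma)$ be the coordinate of $\gamma_2(\hi)$. It is the $K$-th iterate of $\bar x$, or the limit of the iterates, under the increasing map
\[
x\mapsto\frac{\sigma_Aax+\sigma_B(bx+c)}{\sigma_A+\sigma_B(cx+1)} .
\]
On $[0,\bar x]$ this map is a weighted mean of $f_A(x)<f_B(x)$. So $x(\xi,\sigma)$ is smooth and strictly increasing in $\sigma_B$.

Call a number \emph{tame} if it is algebraic of bounded degree and polynomially bounded logarithmic height. By Liouville's inequality, distinct tame numbers differ by at least $2^{-\mathrm{poly}}$. We choose $h$, $m$, $h'$ and $\epsilon$ in this order. The numbers $h,h',\epsilon$ are negative powers of two. Each of $\log(1/h)$, $m$, $\log(1/h')$ and $\log(1/\epsilon)$ is a sufficiently large polynomial in the input length and the earlier ones.

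\emph{Choice of $h$.} The numbers $\Delta_s(x^\circ)$ for $s\equiv t$ are tame. Take $h$ so small that those outside $I$ are at distance at least $4\sqrt h$ from $I$. We will use the grid
\[
\sigma=\sigma^\circ+(ih,\ jh+h'),\qquad 0\leq i,j\leq m_0,\quad 0<h'<h .
\]
Take $h$ so small, too, that $|\Delta_s(x(\xi^\circ,\sigma))-\Delta_s(x^\circ)|\leq\sqrt h/2$ on this grid, for all $s\equiv t$.

\emph{Choice of $m$.} Consider the polynomial
\[
\Psi(\sigma)=\sum_{i,j\leq m_0}c_{ij}\,(\sigma_A\sqrt a)^i\big(\sigma_B\sqrt{b-c^2}\big)^j,
\]
with $a,b,c$ taken at $\xi^\circ$. Its values on the grid, to a polynomial number $N_1$ of bits, determine the integers $c_{ij}$ by interpolation and rounding. The number $N_1$ does not depend on $h'$. For $s\equiv t$, at $\xi^\circ$, we have $M_s=\sqrt{\det M_s/\det M_t}\,M_t$. So the words to be counted have total weight
\begin{equation}\label{eq:weight}
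\sum_s\alpha(M_sM_Ie)=\Psi(\sigma)\,\frac{\alpha(M_tM_Ie)}{\sqrt{\det M_t}} .
\end{equation}
The last factor is computable and is at least $C^{-|t|}$. Words longer than $m$ have total weight $O(\beta^m)$. Choose $m$ so that this is negligible compared with $2^{-N_1}C^{-|t|}$.

\emph{Choice of $h'$.} Call $x$ \emph{forbidden} if, for some $s$ with $|s|\leq m$, either $f_s(a\bar x)=f_t(x)$, or $s\not\equiv t$ and $f_s(x)=f_t(x)$. Forbidden points are tame. So are the values $x(\xi^\circ,\sigma)$ on the grid with $h'=0$. A sufficiently small $h'>0$ moves each of these values by a nonzero amount smaller than the separation bound. The moved values are therefore not forbidden. They are tame, so each of the equalities just listed fails by at least $2^{-\mathrm{poly}}$.

\emph{Choice of $\epsilon$.} For each grid point consider the arm $(\xi^\circ+\epsilon\dot\xi,\sigma)$. Let $x_\epsilon$ be its value of $x(\xi,\sigma)$, and put $x_t=f_t(x_\epsilon;\xi^\circ)$. For $s\equiv t$, Taylor's formula gives
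\[
f_s(x_\epsilon;\xi^\circ+\epsilon\dot\xi)=x_t+\epsilon\Delta_s(x(\xi^\circ,\sigma))+O(2^{\mathrm{poly}}\epsilon^2).
\]
Let $I_1$ and $I_2$ be $I$ enlarged at each end by $\sqrt h$ and $2\sqrt h$. For small $\epsilon$, the words to be counted send $x_\epsilon$ into $x_t+\epsilon I_1$. All other words of length at most $m$ send it outside $x_t+\epsilon I_2$. No word of length at most $m$ sends the belief of $M_Ae$ into $x_t+\epsilon I_2$. Also, the total weight differs negligibly from \eqref{eq:weight}.

Let $\psi$ be the trapezoidal function of $y$ that equals $1$ on the inner window and $0$ outside the outer one. It is a linear combination of four functions $(\zeta-y)^+$ with $\zeta\leq y_0$ and coefficients at most $2^{\mathrm{poly}}$. The same combination of values of $H_*$ equals $1-\nu$ times \eqref{eq:weight}, up to a negligible error. Lemma~\ref{lem:H} therefore gives $\Psi$ on the grid, and hence all $c_{ij}$. \qed

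\subsection{Proof of Theorem~\ref{thm:hard}}
We use Lemma~\ref{lem:count} to count independent sets. The arm and the words of Lemma~\ref{lem:sites}, and the finite data in step 1, are fixed parts of the reduction.

\subsubsection{Digits}
Let $p=w_1w_2$ and $p_0=B^{j_0}$. The \emph{digit} of a variant $s$ of $p$ is
\[
D_s(x)=\nabla(f_s-f_p)(x)/f_p'(x)\in\mathbb R^2 .
\]
Define digits in the same way for those variants of $p_0$ whose leading exponent of $A$ is nonnegative. The coordinates of the digits are finitely many polynomials in $x$, of degree at most two, with algebraic coefficients. So the equalities and orderings used below are the same for all sufficiently small $x>0$.

By Lemma~\ref{lem:sites}, the digits of $w_1w_2$, $\tilde w_1w_2$ and $w_1\tilde w_2$ are not collinear. Choose a vertex of the convex hull of the digits of $p$. On each of the two edges at that vertex, choose the nearest other digit. Take affine coordinates $(X,Y)$ in which these three points are $(0,0)$, $(1,0)$ and $(0,1)$. Every digit of $p$ then satisfies
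\begin{equation}\label{eq:pos}
X\geq0,\qquad Y\geq0,\qquad\text{and}\qquad Y=0\ \Longrightarrow\ X=0\text{ or }X\geq1 .
\end{equation}
Let $n_{00},n_{10},n_{01}\geq1$ be the numbers of variants with these three digits.

For $p_0$ use the same axes, but move the origin to a digit that minimizes $Y$ and, subject to that, $X$. Then $Y=0$ implies $X\geq0$. All these coordinates are fixed rational functions of $x$.

\subsubsection{Equations for independent sets}
Let $\mathcal G$ be a graph on $\{1,\dots,m\}$ and let $\mathcal U$ be a set of its vertices. Put $k_i=2mi^2+i$ and $Q=3m^3$, so that $1\leq k_i\leq Q$. The differences $k_i-k_{i'}$ for $i\neq i'$ are distinct, because each determines $i-i'$ and $i^2-i'^2$.

Let $\mathcal S$ consist of $4Q$ and, for the $l$-th edge $\{i,i'\}$, the two numbers $4Q(l+1)-k_i$ and $4Q(l+1)-k_{i'}$. Elements not coming from the same edge differ by at least $3Q$. Hence $\mathcal S+k_i$ and $\mathcal S+k_{i'}$ intersect, for $i\neq i'$, exactly when $\{i,i'\}$ is an edge. Put
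\[
j_*=\max\mathcal S,\qquad n=3j_*,\qquad T=\{4Q+k_i:i\in\mathcal U\}\cup\{k:5Q<k\leq j_*+Q\}.
\]
Then $\mathcal S+k_i\subset T$ for every $i\in\mathcal U$.

Choose a variant of $p_0$ at level $0$ and a variant of $p$ at each level $1,\dots,n$. Let $(X_k,Y_k)$ be their digits, taken to be zero for all other $k$, and put
\[
e_k=Y_k+\sum_{j\in\mathcal S}X_{k-j}-\mathbf 1_T(k).
\]
We count the choices for which
\begin{equation}\label{eq:sys}
e_0=e_1=\dots=e_{n-1}=0 .
\end{equation}

For $k<4Q$ these equations give $Y_k=0$. In particular $X_0\geq0$, so all $X_k$ and $Y_k$ are nonnegative. For $k\leq Q$, the equation at $4Q+k$ gives $X_k\leq\mathbf 1_T(4Q+k)$. By \eqref{eq:pos}, $X_k=0$ unless $k=k_i$ with $i\in\mathcal U$, and then $X_k\in\{0,1\}$.

For $Q<k<n-4Q$, one of $k+4Q$ and $k+j_*$ lies strictly between $j_*+Q$ and $n$. The equation there gives $X_k=0$.

Let $\mathcal I=\{i:X_{k_i}=1\}$. The equations now say that, for $k<n$,
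\[
Y_k=\mathbf 1_T(k)-\#\{i\in\mathcal I:k\in\mathcal S+k_i\}.
\]
This is nonnegative for all $k$ exactly when $\mathcal I$ is independent. In that case every level $1\leq k<n-4Q$ requires one of the digits $(0,0)$, $(1,0)$, $(0,1)$, all of which exist. Level $0$ requires $(0,0)$, the levels $n-4Q\leq k<n$ require only $Y_k=0$, and level $n$ is free.

Each vertex of $\mathcal I$ changes one digit from $(0,0)$ to $(1,0)$, and $|\mathcal S|$ digits from $(0,1)$ to $(0,0)$. So the number of solutions of \eqref{eq:sys} is a known positive integer times
\begin{equation}\label{eq:Z}
\sum_{\mathcal I\subset\mathcal U\text{ independent}}\varphi^{|\mathcal I|},\qquad \varphi=\frac{n_{10}}{n_{00}}\Big(\frac{n_{00}}{n_{01}}\Big)^{|\mathcal S|}.
\end{equation}

\subsubsection{The history}
Take $\Lambda=Cn$ and then $L=C'\Lambda^2$, with large integer constants $C$ and $C'$. Let
\[
t=p_0\,\big(A^LBA^{L^2}p\big)^nA^LBA^L .
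\]
Cutting at the isolated $B$'s leaves the piece $p_0A^L$, then $n$ pieces $A^{L^2}pA^L$, and then $A^L$, which is equivalent to no other word. By Lemma~\ref{lem:rigid}, each word $s$ satisfying \eqref{eq:box} corresponds to a unique choice of variants $s_0,\dots,s_n$ as in step 2. Conversely, each choice gives such a word. Indeed, the adjacent runs absorb any negative powers of $A$, and each variant changes the letter counts by a bounded amount.

Let $\phi$ be the map of $A^LBA^{L^2}p$. Let $x_*$ be its fixed point in $[0,\bar x]$ and put $\mu=\phi'(x_*)$. Then
\[
C^{-1}a^L\leq x_*\leq Ca^L,\qquad C^{-1}a^{L^2+L}\leq\mu\leq Ca^{L^2+L}.
\]
When $f_t$ is applied to $x^\circ$, let $x_k$ be the argument of the variant at level $k$. By \eqref{eq:contr}, $|x_k-x_*|\leq C\mu^{n-k}$. The chain rule and \eqref{eq:contr} give
\[
\nabla(f_s-f_t)(x^\circ)=\sum_{k=0}^n(f_{p_0}\circ\phi^k)'(x_k)\,D_{s_k}(x_k)=f_{p_0}'(x_*)\sum_{k=0}^n\mu^kD_{s_k}(x_*)+O(n\mu^n).
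\]

Evaluate all digits at $x_*$. Choose $\dot\xi$ so that $f_{p_0}'(x_*)\,\dot\xi\cdot D$ equals $Y+X\sum_{j\in\mathcal S}\mu^j$ up to an additive constant. Then $|\dot\xi|\leq a^{-CL}$, and
\begin{equation}\label{eq:final}
\dot\xi\cdot\nabla f_s(x^\circ)-c_*=\sum_{k\geq0}e_k\mu^k+O(a^{-CL}\mu^n),
\end{equation}
where $c_*$ is computable and does not depend on $s$.

Each $e_k$ is a sum of at most $n+2$ terms from a fixed finite set of rational functions of $x_*$. Over a fixed common denominator, its numerator has bounded degree, with coefficients of logarithmic height $O(\log n)$ in a fixed number field. By Liouville's inequality, the lowest nonzero term of the numerator dominates. So either $e_k=0$, or $a^{CL}\leq|e_k|\leq a^{-CL}$.

Since $\mu\leq Ca^{L^2}$, the modulus of \eqref{eq:final} is at most $\mu^{n-1/4}$ when \eqref{eq:sys} holds. Otherwise the first nonzero $e_k$ dominates, and the modulus is at least $\mu^{n-3/4}$.

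Apply Lemma~\ref{lem:count} to $t$, to $\dot\xi$ and to $I=[c_*-\mu^{n-1/2},c_*+\mu^{n-1/2}]$. The gap just shown allows $\dot\xi$ and $I$ to be rounded to rationals of polynomial length. Summing the counts over the letter counts allowed by \eqref{eq:box} gives the number of solutions of \eqref{eq:sys}, and hence \eqref{eq:Z}.

\subsubsection{Removing the weight}
Let $\mathcal G_0$ be any graph, with $m_1$ vertices and independence polynomial $Z$. Form $\mathcal G$ by replacing each vertex with a clique of $m_1+1$ copies, and joining the cliques of adjacent vertices completely. For $j=1,\dots,m_1+1$, let $\mathcal U$ contain $j$ copies of every vertex. The number $\varphi$ does not depend on $j$, and \eqref{eq:Z} equals $Z(j\varphi)$. Interpolation gives $Z(1)$, the number of independent sets of $\mathcal G_0$. \qed

\end{document}
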